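# The integrality gap of cut covering problems with 0-1 2-quasi-supermodular requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric set function is 2-quasi-supermodular (2-QS) if among any three mutually crossing sets, whatever their values, some two can be uncrossed. Bertsimas and Teo introduced this condition to extend the parsimonious property of cut covering problems. We ask whether it also bounds the ratio between the IP and LP values, and we answer the question for 0-1 functions: the worst case ratio is exactly 4. The class contains functions that are not pliable and are not the maximum of any fixed number of uncrossable functions, and both the usual primal-dual algorithm and threshold rounding fail on it. The proof rests on a structure theorem. A 0-1 2-QS function that vanishes on single vertices is either uncrossable or is one particular function on five vertices, extended by Steiner vertices. We show that any 0-1 2-QS function can be brought to this form by contracting a forest of cost at most twice the LP value.

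## 1 Introduction

Let $G=(V,E)$ be a connected graph with costs $c_e\ge 0$. Let $f:2^V\to Z_+$ satisfy $f(\emptyset)=0$ and $f(S)=f(\overline S)$, where $\overline S=V\setminus S$. All set functions in this paper have these two properties. The cut covering problem for $f$ is

$$
\begin{aligned}
IZ_f(D)=\text{ minimize }\ & \sum_{e\in E}c_ex_e\\
\text{subject to }\ & x(\delta(v))=f(\{v\}), && v\in D\subseteq V,\\
& x(\delta(S))\ge f(S), && S\subset V,\\
& x_e\in Z_+ .
\end{aligned}
$$

Here $\delta(S)$ is the set of edges with exactly one end in $S$. The value of the LP relaxation is $Z_f(D)$. When $D=\emptyset$ we write $IZ_f$ and $Z_f$, and we call a feasible integer solution a *cover*.

Two sets $A,B$ form a *quasi-supermodular (QS) pair* if

$$f(A)+f(B)\le f(A\cap B)+f(A\cup B)\quad\text{or}\quad f(A)+f(B)\le f(A\setminus B)+f(B\setminus A).$$

A 0-1 function is *uncrossable* if every two sets of value 1 form a QS pair. The basic bound on $IZ_f/Z_f$, which extends the results of [1] and [6], is the following.

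**Theorem 1 [Williamson, Goemans, Mihail and Vazirani [11]]** *If $f$ is an uncrossable 0-1 function, then $IZ_f\le 2Z_f$.*

Jain [7] proved the same bound for integer functions for which all pairs are QS. Some hypothesis on $f$ is needed. On a star with $2m$ leaves and unit costs, requiring an edge out of every set of $m$ leaves gives $Z_f\le2$ and $IZ_f=m+1$.

Bertsimas and Teo [3] proposed a weaker hypothesis. They call $f$ *2-QS* if among every three mutually crossing sets some two form a QS pair. They showed that under this condition Steiner vertices can still be eliminated from the metric LP, and they used it to explain several theorems on disjoint paths. Their bounds on $IZ_f/Z_f$, however, apply only when all pairs are QS. Our goal is to find what becomes of Theorem 1 under the 2-QS condition.

**Theorem 2** *If $f$ is a 0-1 2-QS function, then*
$$IZ_f\le 4Z_f,$$
*and 4 cannot be replaced by a smaller constant.*

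Constant bounds beyond uncrossable functions are known for semi-uncrossable families (Nutov [9]) and for pliable families with an additional property (Bansal, Cheriyan, Grout and Ibrahimpur [2], Nutov [10]). All of these families are *pliable*: for any two members $A,B$, at least two of $A\cap B$, $A\cup B$, $A\setminus B$, $B\setminus A$ are members. There is also the immediate bound $2p$ for a maximum of $p$ uncrossable functions. We show that none of these results covers the 2-QS functions, for which we know of no earlier constant bound. Our contributions are:

1. We classify the 0-1 2-QS functions that vanish on single vertices. Apart from one function on a pentagon, with Steiner vertices added, they are uncrossable. All of them satisfy $IZ_f\le 2Z_f$.

2. For every 0-1 2-QS function we construct a forest of cost at most $2Z_f$ whose components all have value 0. Contracting it gives the bound 4.

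3. We give instances whose ratio tends to 4. We also show that the LP can have an extreme point with arbitrarily small coordinates.

4. We derive bounds for integer functions whose level functions are 2-QS, and for a metric problem with exact degrees.

We do not settle the case of arbitrary integer 2-QS functions. We also stress that, as in [3], the 2-QS condition is imposed on all triples, including those that contain a set of value 0. The classification uses these triples.

Section 2 contains definitions and examples. Section 3 proves the classification, and Section 4 proves Theorem 2. Section 5 gives the two applications.

## 2 2-QS set functions

The *corners* of $A$ and $B$ are $A\cap B$, $\overline{A\cup B}$, $A\setminus B$ and $B\setminus A$. The first two are *opposite*, and so are the last two. By symmetry, $A,B$ form a QS pair exactly when $f(A)+f(B)$ is at most the sum of $f$ over two opposite corners. Otherwise we say that $A$ and $B$ *conflict*.

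Complementing either set does not affect this relation, and a pair with an empty corner never conflicts. Conflicting sets therefore cross, and we have:

> $f$ is 2-QS if and only if no three sets pairwise conflict.

Let $f$ be 0-1. We call $S$ *positive* if $f(S)=1$ and *zero* otherwise. The conflicts are then as follows.

- Two positive sets conflict unless two opposite corners are both positive.
- A positive set and a zero set conflict unless some corner is positive.
- Two zero sets never conflict.

Thus $f$ is uncrossable exactly when no two positive sets conflict. The 2-QS property is preserved by contracting vertex sets, and by adding new vertices on which $f$ does not depend.

A vertex $v$ is *weakly Steiner* if $f(A\cup\{v\})\le f(A)$ for all $A$. In particular $f(\{v\})=0$ for such a vertex. We will use Theorems 4 and 9 and Corollary 3 of [3], which we state together.

**Theorem 3 [Bertsimas and Teo [3]]** *Let $f$ be 2-QS and let $D$ be its set of weakly Steiner vertices.*

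*(i) Replacing $G$ by the complete graph with shortest path costs changes neither $IZ_f$ nor $Z_f$.*

*(ii) If $G$ is complete and $c$ satisfies the triangle inequality, then $Z_f(D)=Z_f$.*

*(iii) Suppose that $G$ is complete, $f$ is even, and $x$ is a cover with even degrees. If $v\in D$ has positive degree, then some two edges $uv,vw$ of $x$ can be replaced by $uw$ (or deleted, if $u=w$) so that the result is a cover.*

### 2.1 Examples of problems

A function $g$ is *proper* if $g(A\cup B)\le\max\{g(A),g(B)\}$ for disjoint $A,B$. Proper 0-1 functions, such as those of the shortest path and Steiner tree problems, are uncrossable [3, Proposition 1].

**Proposition 1** *If $g$ is a proper 0-1 function and $h$ is an uncrossable 0-1 function, then $f=\max\{g,h\}$ is 2-QS.*

**Proof:** Two sets with $h=1$ do not conflict, and neither do two sets with $g=1$. If $g(A)=1$ and $f(X)=0$, then by properness $A\cap X$ or $A\setminus X$ is positive, so $A$ and $X$ do not conflict. A pairwise conflicting family thus contains at most one set with $h=1$, and at most one set with $g=1$ or $f=0$. $\Box$

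The next example shows that the class is much larger than this.

**Backup with forbidden partners**

Let $\Gamma$ be a triangle-free graph on $V$, unrelated to $G$, and let $N[s]$ consist of $s$ and its neighbors in $\Gamma$. We are given terminals $T\subseteq V$ with $N[s]\ne V$ for $s\in T$. Each terminal $s$ must be connected in $G$ to some vertex outside $N[s]$.

Call $s\in T$ a *center* of $S$ if $s\in S\subseteq N[s]$. The problem is to cover the 0-1 function $f_\Gamma$ with $f_\Gamma(S)=1$ exactly when $S$ or $\overline S$ has a center.

**Proposition 2** *The function $f_\Gamma$ is 2-QS. For every $p$ one can choose $\Gamma$ and $T$ so that $f_\Gamma$ is not pliable and is not the maximum of $p$ uncrossable functions.*

**Proof:** After complementing we may assume that each positive set under consideration has a center. If $s$ is a center of $A$, then every corner containing $s$ is positive. Hence $A$ conflicts with no zero set.

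Let $A$ and $B$ have centers $s$ and $s'$. If $s=s'$, then $A\cap B$ and $A\cup B$ are positive. If $s,s'$ are distinct and nonadjacent, then $A\setminus B$ and $B\setminus A$ are positive. So conflicting sets have adjacent centers. Since $\Gamma$ has no triangle, $f_\Gamma$ is 2-QS.

Now take $T=V$. Choose a triangle-free $\Gamma$ with chromatic number greater than $p$ and minimum degree at least 3 [8]. By taking disjoint copies we may assume that $|V|>3\max_s|N[s]|$.

Let $s,s'$ be adjacent. The set $N[s]\setminus N[s']$ is independent in $\Gamma$ and has at least two elements, so it has no center. The same holds with $s$ and $s'$ exchanged. Since $\Gamma$ is triangle-free, a center of $N[s]\cup N[s']$ would have to be $s$ or $s'$, and neither is one. The complements of these three sets are too large to have centers.

Thus $N[s]$ and $N[s']$ have only one positive corner, and $f_\Gamma$ is not pliable. Moreover, no uncrossable function below $f_\Gamma$ equals 1 on both sets. A representation as the maximum of $p$ uncrossable functions would therefore color $\Gamma$ with $p$ colors. $\Box$

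### 2.2 On the standard proof techniques

The two usual proofs of Theorem 1 already fail for the functions of Proposition 1. In both examples below, $g(S)=1$ when $S$ separates $s$ from $t$.

**Rounding a large coordinate.** Let $L$ be even. Join $s$ to $t$ by $L$ internally disjoint paths $P_1,\dots,P_L$, each with $L$ unit cost edges. Let $B_i$ consist of the first, third, fifth, ... inner vertices of $P_i$, so that $\delta(B_i)=P_i$. Let $h$ equal 1 on the sets $B_i$ and their complements.

The vector $x\equiv1/L$ is feasible and has cost $L$. Every feasible $x$ satisfies
$$x(P_i)\ge 1\ \text{ for all } i,\qquad \sum_i\min_{e\in P_i}x_e\ge1 .$$
It follows that $x\equiv1/L$ is the unique optimum, and hence an extreme point. So no fixed positive threshold can replace the $1/2$ in the method of [7].

**Growing all minimal violated sets.** Take a path $s=u_0,u_1,\dots,u_{2m}=t$ with unit costs, where $m\ge2$, and an edge $st$ of cost 3. Let $h$ equal 1 on $B=\{u_2,u_4,\dots,u_{2m-2}\}$ and its complement. The algorithm of [11] raises the dual variables of $\{s\}$, $\{t\}$ and $B$ to 1. This makes the whole path tight, while $st$ stays slack. The algorithm then buys the path at cost $2m$, although $IZ_f\le4$.

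## 3 2-QS functions that vanish on single vertices

Throughout this section $f$ is a 0-1 2-QS function. A *core* is an inclusionwise minimal positive set. A set $X$ *splits* $C$ if $C\cap X$ and $C\setminus X$ are both nonempty.

### 3.1 The structure theorem

We begin with two lemmas.

**Lemma 4** *(i) A positive set that splits a core conflicts with it.*

*(ii) Two distinct cores that intersect conflict, and no positive set splits both of them. In particular, no three cores pairwise intersect.*

**Proof:** Suppose that a positive set $S$ splits a core $C$. Then $C\cap S$ and $C\setminus S$ are zero, and each pair of opposite corners includes one of them. This proves (i).

Distinct intersecting cores split each other, so they conflict. By (i), a positive set splitting both would complete a pairwise conflicting triple. $\Box$

The second lemma is the classical Euler tour coloring [5, Lemma 6.1.1], written in terms of set families.

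**Lemma 5** *Let $\mathcal C$ be a family of subsets of $V$, each of size at least 2, such that each vertex lies in at most two members. Then either some set splits every member, or $\mathcal C$ contains $\{v_1,v_2\},\{v_2,v_3\},\dots,\{v_m,v_1\}$ for distinct vertices $v_1,\dots,v_m$ and an odd $m\ge3$.*

**Proof:** Build a multigraph $H$ with a node for each member of $\mathcal C$. A vertex of $V$ lying in two members becomes an edge between their nodes. A vertex lying in only one member becomes an edge from its node to a new node of degree one.

A component of $H$ that is an odd cycle gives the second alternative. If there is no such component, we color the edges red and blue so that every node of degree at least 2 sees both colors. The vertices corresponding to red edges then split every member.

We treat each component separately. If all its degrees are even, it is an even cycle or has a node of degree at least 4. Color the edges alternately along an Euler tour, starting at such a node in the latter case.

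If some degrees are odd, join all odd nodes to an extra node, and color alternately along an Euler tour starting there. This tour passes through each original node of degree at least 2 at least once along two original edges. In every case the coloring is as required. $\Box$

Let $P=\{v_1,\dots,v_5\}$ be a set of five vertices, with indices taken modulo 5. The *pentagon function* on $P$ equals 1 on $S$ if $S\cap P$ or $\overline S\cap P$ has the form $\{v_i,v_{i+1}\}$, and equals 0 otherwise.

**Theorem 6 (Structure Theorem)** *Let $f$ be a 0-1 2-QS function with $f(\{v\})=0$ for all $v\in V$. Then $f$ is uncrossable or is a pentagon function.*

**Proof:** Suppose that $f$ is not uncrossable, so that two positive sets $A,B$ conflict.

*Step 1: The cores contain an odd cycle.* Suppose that some set $X$ splits every core. Then no subset of $X$ or of $\overline X$ is positive. So $X$ is zero, and all its corners with any other set are zero. It follows that $X$ conflicts with every positive set. In particular $A,B,X$ pairwise conflict, which is impossible.

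All cores have size at least 2, and by Lemma 4 each vertex lies in at most two cores. Lemma 5 therefore gives cores $C_i=\{v_i,v_{i+1}\}$, with indices modulo an odd number $m$. By Lemma 4(ii) we have $m\ge5$.

Say that $S$ *isolates* $v_i$ if it splits both $C_{i-1}$ and $C_i$. Lemma 4(ii) also gives
$$\text{a set that isolates some } v_i \text{ is zero.}\tag{1}$$

*Step 2: The cycle has length five.* Let $P=\{v_1,\dots,v_m\}$ and let $Y\subseteq V\setminus P$ be arbitrary. Put
$$X=\{v_2,v_4,v_5\}\cup\{v_7,v_9,\dots,v_m\}\cup Y,$$
where the middle set is empty if $m=5$. The set $X$ isolates $v_2$, so it is zero.

Since $C_1$ and $C_2$ conflict, $X$ cannot conflict with both. Hence $X$ has a positive corner with $C_1$ or with $C_2$. These corners are
$$\{v_1\},\quad \{v_2\},\quad \{v_3\},\quad \overline X\setminus\{v_1\},\quad \overline X\setminus\{v_3\},\quad X\setminus\{v_2\}.$$
The first three are zero. The fourth isolates $v_3$ and the fifth isolates $v_1$, so they are zero as well. Therefore $X\setminus\{v_2\}$ is positive.

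If $m\ge7$, this set isolates $v_7$, contradicting (1). Thus $m=5$, and $C_4\cup Y$ is positive. Rotating the indices, we obtain
$$f(C_i\cup Y)=1\quad\text{for all } i \text{ and all } Y\subseteq V\setminus P.\tag{2}$$

*Step 3: There are no other positive sets.* Let $S$ be positive. By (1), $S\cap P$ is $\emptyset$, $P$, some $C_i$, or some $P\setminus C_i$. In view of (2) and symmetry, it remains to exclude $S\cap P=\emptyset$.

In that case $S$ contains a core $C$ disjoint from $P$. Choose $w\in C$. The sets $C_1\cup\{w\}$ and $C_2\cup\{w\}$ are positive by (2). Since $|C|\ge2$, both split $C$, and so both conflict with $C$. They also conflict with each other, because their intersection $\{v_2,w\}$ and their difference $\{v_1\}$ are zero by (1). This contradicts the 2-QS property. $\Box$

**Remarks:**

1. The exception does occur. For a pentagon function, conflicts depend only on intersections with $P$. Up to complementation, only the sides $v_iv_{i+1}$ and the diagonals $v_iv_{i+2}$ need be considered. Diagonals are zero, so a conflicting triple would contain two adjacent sides, say $v_1v_2$ and $v_2v_3$. The other sets conflicting with the first are $v_5v_1$, $v_1v_4$, $v_2v_4$. Those conflicting with the second are $v_3v_4$, $v_2v_5$, $v_3v_5$. These lists are disjoint, so the function is 2-QS.

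2. A five-cycle also appears among the demand graphs whose cut functions are 2-QS [3, Proposition 2]. Those cut functions are positive on the terminals, so they are different from the pentagon function.

### 3.2 Covering these functions

**Theorem 7** *Let $f$ be a 0-1 2-QS function with $f(\{v\})=0$ for all $v\in V$. Then $IZ_f\le 2Z_f$.*

**Proof:** By Theorems 1 and 6 we need only consider a pentagon function. All vertices outside $P$ are then weakly Steiner. By Theorem 3(i) and (ii), we may assume that $G$ is complete and that an optimal LP solution $x$ uses only sides and diagonals of $P$.

A set of sides and diagonals is a cover if it crosses each of $C_1,\dots,C_5$. A diagonal crosses four of these five sets, and each $C_i$ is crossed by exactly two sides. Since $x(\delta(C_i))\ge1$, each $C_i$ is crossed by a side or diagonal of cost at most $Z_f$.

If some diagonal costs at most $Z_f$, take it together with a cheapest side or diagonal crossing the fifth set. This cover costs at most $2Z_f$.

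Otherwise let $\mu$ be the total value of $x$ on the diagonals. Then $\mu<1$, and the sides contribute at most $(1-\mu)Z_f$ to the cost of $x$. The two sides crossing each $C_i$ have total value at least $1-\mu$. Hence the sides with $x_e\ge(1-\mu)/2$ form a cover, and its cost is at most $2Z_f$. $\Box$

## 4 The worst case ratio

Call an edge set $F$ *neutral* if every component of $(V,F)$ is a zero set. Contracting a neutral set gives an instance to which Theorem 7 applies.

A neutral set need not be a cover, since a union of zero sets may be positive. For the same reason, adding an edge to a neutral set may destroy its neutrality.

### 4.1 A cheap neutral forest

We grow dual variables as Goemans and Williamson [6] do, and only on positive components. Other minimal violated sets are ignored, which avoids the difficulty in Section 2.2. Because neutrality is not monotone, the deletion phase differs from the reverse deletion of [11]: it reexamines the edges it has already kept.

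**Algorithm for a neutral forest**

1. Set $E_0=\emptyset$, $y=0$ and $j=1$.

2. Let $\mathcal A_j$ be the family of positive components of $(V,E_{j-1})$. If it is empty, set $N=j-1$ and go to Step 4.

3. Increase $y(K)$ for all $K\in\mathcal A_j$ by the largest common amount $\epsilon_j\ge 0$ that preserves
$$\sum_{S:\,e\in\delta(S)}y(S)\le c_e\qquad (e\in E).$$
Choose an edge $e_j$ that leaves a member of $\mathcal A_j$ and satisfies this constraint with equality. Set $E_j=E_{j-1}\cup\{e_j\}$, increase $j$ by one, and return to Step 2.

4. Set $R_{N+1}=\emptyset$. For $j=N,N-1,\dots,1$, start with $R=R_{j+1}\cup\{e_j\}$. As long as there is an edge $e\in R$ for which $E_{j-1}\cup(R\setminus\{e\})$ is neutral, delete it from $R$. Call the resulting set $R_j$.

5. Output $F=R_1$.

**Theorem 8** *If $f$ is a 0-1 2-QS function, then $F$ is a neutral forest and $c(F)\le 2Z_f$.*

**Proof:** A positive component is different from $V$, and $G$ is connected, so Step 3 is well defined. Each $e_j$ joins two components. Hence $E_N$ is a forest, and it is neutral by the stopping rule.

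Put $F_j=E_{j-1}\cup R_j$ for $1\le j\le N+1$. Then $F_{N+1}=E_N$, and $F_j$ arises from $F_{j+1}$ by deletions that preserve neutrality. So every $F_j$ is a neutral forest containing $F=F_1$.

We claim that for each $j\le N$,
$$\sum_{K\in\mathcal A_j}|F\cap\delta(K)|\le 2|\mathcal A_j|.\tag{3}$$
Since $F\subseteq F_j$, it suffices to prove this with $F_j$ in place of $F$.

Contract each component of $(V,E_{j-1})$ to a node. The edges of $R_j$ form a forest on these nodes. Consider one of its trees with at least one edge, and let $U$ be the union of its nodes. The set $U$ is a component of $F_j$, so it is zero.

Let $L$ be a leaf of this tree that is a zero set. Deleting the edge at $L$ would replace the component $U$ by $L$ and $U\setminus L$. Step 4 did not delete this edge, so $U\setminus L$ is positive.

If $L$ and $L'$ are two zero leaves, the positive sets $U\setminus L$ and $U\setminus L'$ have union $U$ and differences $L'$ and $L$. All three are zero, so the two sets conflict. By the 2-QS property, the tree has at most two zero leaves.

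Suppose that the tree has $a$ positive nodes and $b$ zero nodes. The zero nodes have total degree at least $2b-2$. The positive nodes therefore have total degree at most
$$2(a+b-1)-(2b-2)=2a .$$
Summing over the trees gives (3).

Finally, every edge of $F$ is tight, and $y$ is a feasible dual solution supported on positive sets. Hence
$$c(F)=\sum_S y(S)\,|F\cap\delta(S)|=\sum_{j=1}^N\epsilon_j\sum_{K\in\mathcal A_j}|F\cap\delta(K)|\le 2\sum_S y(S)f(S)\le 2Z_f. \qquad\Box$$

### 4.2 The upper bound

**Theorem 9** *If $f$ is a 0-1 2-QS function, then $IZ_f\le4Z_f$.*

**Proof:** Let $F$ be the forest of Theorem 8. Contract its components, and let $f'$ be the restriction of $f$ to unions of components. Then $f'$ is 2-QS and vanishes on single vertices of the contracted graph.

Every LP solution for $f$ restricts to one for $f'$, so $Z_{f'}\le Z_f$. By Theorem 7, $f'$ has a cover $F'$ of cost at most $2Z_f$.

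A positive set that splits a component of $F$ is crossed by $F$. Every other positive set is crossed by $F'$. Thus $F\cup F'$ is a cover of cost at most $4Z_f$. $\Box$

**Remarks:**

1. Suppose that we can evaluate $f$ and, as in [11], list the minimal positive sets not crossed by a given edge set. The proof then gives a polynomial time 4-approximation algorithm. After contracting $F$, we list the cores. If they are disjoint, then $f'$ is uncrossable by Theorem 6, and we run the algorithm of [11]. Otherwise they form a pentagon, and we enumerate the covers made of shortest paths between its five vertices.

2. If every neutral set is a cover, then Theorem 8 alone gives $IZ_f\le 2Z_f$. This applies to the backup problem of Section 2.1.

### 4.3 On the tightness of the bound

Each of the two stages loses a factor 2, and the two losses can occur on the same instance.

**Theorem 10** *For every $n\ge3$ there is an instance with unit costs and a 0-1 2-QS function $f$ such that*
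$$\frac{IZ_f}{Z_f}\ge\frac{4(n-1)}{n+2}.$$

**Proof:** Take terminals $t_i$, with $i$ modulo $n$. Join each $t_i$ to $t_{i+1}$ by $n$ paths of $n+2$ edges each, all paths being internally disjoint. Number the $n^2$ paths by $p$ modulo $n^2$.

Partition the vertices into $n^2$ blocks $B_p$ as follows. The inner vertices of path $p$ go alternately to $B_p$ and $B_{p+1}$, and all terminals go to $B_0$. Thus the $n$ edges joining inner vertices of path $p$ all run between $B_p$ and $B_{p+1}$.

Let $g(S)=1$ if $S$ splits the set of terminals. Let $h(S)=1$ if $S$ is a union of blocks other than $\emptyset$ and $V$. Both functions are 0 elsewhere. Then $g$ is proper and $h$ is uncrossable, so $f=\max\{g,h\}$ is 2-QS by Proposition 1.

A set with $g=1$ separates $t_i$ from $t_{i+1}$ for at least two values of $i$. A set with $h=1$ separates $B_p$ from $B_{p+1}$ for at least two values of $p$. Either way it is crossed by at least $2n$ edges. So $x\equiv 1/(2n)$ is feasible, and
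$$Z_f\le \frac{n^2(n+2)}{2n}=\frac{n(n+2)}2 .$$

A cover connects the terminals, so it contains $n-1$ complete paths. These have $(n-1)(n+2)$ edges.

A cover is also connected after the blocks are contracted. Each complete path then contributes at most three edges that are pairwise nonparallel. Connecting $n^2$ blocks therefore takes at least $n^2-1-3(n-1)$ edges outside the chosen paths. Hence
$$IZ_f\ge (n-1)(n+2)+(n^2-1)-3(n-1)=2n(n-1). \qquad\Box$$

Theorems 9 and 10 together prove Theorem 2.

**Remark:** The constant remains 4 if we require metric costs and *node subadditivity*, that is, $f(A\cup\{v\})\le f(A)+f(\{v\})$. Attach a new vertex to each vertex by an edge of cost zero, and extend $f$ so that it does not depend on the new vertices. Then raise $f$ to 1 on all singletons and their complements. This creates no conflicts, changes neither optimum, and makes $f$ node subadditive. Finally apply Theorem 3(i).

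## 5 Applications to larger requirements and exact degrees

We first apply the layering argument used for proper functions in [3, Section 7.1].

**Corollary 1** *Let $p_1<\dots<p_m$ be the positive values of $f$, and let $p_0=0$. Let $f_i(S)=1$ if $f(S)\ge p_i$ and $f_i(S)=0$ otherwise. If every $f_i$ is 2-QS, then*
$$IZ_f\le 4\left(\sum_{i=1}^m\frac{p_i-p_{i-1}}{p_i}\right)Z_f .$$

**Proof:** Dividing an LP solution for $f$ by $p_i$ gives one for $f_i$. By Theorem 9, $f_i$ has a cover of cost at most $4Z_f/p_i$. Taking $p_i-p_{i-1}$ copies of this cover for each $i$ gives a cover of $f$. $\Box$

The hypothesis holds, for example, in the backup problem when each terminal $s$ asks for $r_s$ edge disjoint paths to $V\setminus N[s]$.

We next combine Theorem 9 with edge splitting, as Theorem 15 of [3] does for QS functions.

**Corollary 2** *Let $f$ be a node subadditive 2-QS function with values in $\{0,2\}$. If $G$ is complete and $c$ satisfies the triangle inequality, then*
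$$IZ_f(V)\le 4Z_f\le 4Z_f(V).$$

**Proof:** Apply Theorem 9 to $f/2$ and double every edge. This gives a cover $x$ of $f$ with even degrees and cost at most $4Z_f$.

For each $v\in V$ add a copy $v'$ at distance zero from $v$, and add $f(\{v\})$ edges $vv'$ to $x$. Define $f'(U)=f(\{v:v'\in U\})$. This function is even and 2-QS, and every original vertex is weakly Steiner for it.

Node subadditivity and symmetry give $|f(A\cup\{v\})-f(A)|\le f(\{v\})$. Given $U$, let $A=U\cap V$ and $B=\{v:v'\in U\}$. The number of edges crossing $U$ is at least
$$f(A)+\sum_{v\in A\triangle B}f(\{v\})\ \ge\ f(B)=f'(U).$$
So the enlarged graph is a cover of $f'$ with even degrees.

Apply Theorem 3(iii) until all original vertices are isolated. This increases neither the cost nor any degree. The result is a cover of $f$ on the copies, in which $v'$ has degree at most $f(\{v\})$. Feasibility forces equality. $\Box$

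**Remark:** Two questions remain open. The first is whether $IZ_f/Z_f$ is bounded by a constant for all integer 2-QS functions. The second is whether it is bounded for 0-1 functions when the condition is imposed only on triples of positive sets. Theorem 8 holds under this weaker condition, since its proof uses only positive triples, but our proof of Theorem 6 does not. The weaker condition includes the families with no three pairwise crossing members, which arise in multiflow locking; see [4].

## References

[1] A. Agrawal, P. Klein and R. Ravi, (1995). When trees collide: an approximation algorithm for the generalized Steiner problem on networks, *SIAM Journal on Computing*, 24, 440-456.

[2] I. Bansal, J. Cheriyan, L. Grout and S. Ibrahimpur, (2024). Improved approximation algorithms by generalizing the primal-dual method beyond uncrossable functions, *Algorithmica*, 86.

[3] D. Bertsimas and C. Teo, (1994). The parsimonious property of cut covering problems and its applications, Working Paper 3649-94-MSA, Sloan School of Management, MIT.

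[4] H. Hirai, (2010). A note on multiflow locking theorem, preprint, Research Institute for Mathematical Sciences, Kyoto University.

[5] J.A. Bondy and U.S.R. Murty, (1976). *Graph Theory with Applications*, North-Holland.

[6] M.X. Goemans and D.P. Williamson, (1995). A general approximation technique for constrained forest problems, *SIAM Journal on Computing*, 24, 296-317.

[7] K. Jain, (2001). A factor 2 approximation algorithm for the generalized Steiner network problem, *Combinatorica*, 21, 39-60.

[8] J. Mycielski, (1955). Sur le coloriage des graphes, *Colloquium Mathematicum*, 3, 161-162.

[9] Z. Nutov, (2023). Extending the primal-dual 2-approximation algorithm beyond uncrossable set families, arXiv:2307.08270.

[10] Z. Nutov, (2025). Tight analysis of the primal-dual method for edge-covering pliable set families, arXiv:2504.03910.

[11] D.P. Williamson, M.X. Goemans, M. Mihail and V.V. Vazirani, (1995). A primal-dual approximation algorithm for generalized Steiner network problems, *Combinatorica*, 15, 435-454.
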